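\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Convergence Proof for Circular Search in Load-Balanced
Coverage of Annular Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that cover a region with a hole should share the workload evenly and
serve events cheaply. For a region between two polar curves, Zhai and Fan
pursue both goals with rotating partition bars and a circular search over the
angle of one bar. This paper gives a short, self-contained proof of their
theorem that the search approximates, to any tolerance, the best configuration
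among sector partitions with equal workloads. The proof rests on one
dissipation identity and a compactness argument. It assumes that the target of
an agent depends continuously on its sector at every sector of average
workload. This is weaker than the differentiability used in the original proof,
and it is automatic when those sectors have unique best service points. An
example shows that the assumption cannot be dropped, even if the Hessian is
positive definite at every target. The assumption is unnecessary when the agents
record their targets instead of their positions.
\end{abstract}

Keywords: coverage control, multi-agent systems, load balancing, circular search

\section{Introduction}

Teams of mobile sensors are used for monitoring, patrolling and rescue. In such
tasks the team must spread out so that an event anywhere in the region can be
served at low cost, and each member has to act on local information. Coverage
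control treats this by giving every agent a subregion and steering it to a good
service point there.

The choice of subregions is central. Voronoi cells lead to the gradient laws of
Cort\'es, Mart\'inez, Karatas and Bullo~\cite{cor04}. Workload constraints can
be imposed through generalized Voronoi partitions~\cite{cor10}, power
diagrams~\cite{pav11}, or moving bars that divide a stripe~\cite{zh13}. For
annular regions, Zhai and Fan~\cite{zf22} use radial bars that rotate until the
sectors carry equal workloads; see also~\cite{zfz23}. They add a circular
search, which pins one bar at each angle of a grid in turn and keeps the cheapest
outcome. Later work carries the scheme to regions that are not star-shaped, by
conformal mapping~\cite{fz25} or by sliding the bars along the inner
boundary~\cite{z26}.

The main theorem of~\cite{zf22}, Theorem~3.2 there, says that the search reaches
the optimum with arbitrarily small tolerance. Its proof draws on a chain of
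lemmas about the unpinned dynamics and refers to~\cite{zh13} for the pinned
dynamics. It then splits the error into three terms and follows the motion of
the best service points with the implicit function theorem. The statement lists
no hypothesis on these points, but the proof assumes a nonsingular Hessian and
treats them as differentiable functions of the bar angles.

We show that none of this differentiation is needed. During the search the bars
forget their initial state at a uniform rate, so any limit of recorded
configurations is the best configuration on some equitable partition. Comparing
the winning round with one other round then finishes the proof. The paper
contributes the following.
\begin{enumerate}
\item A proof of the theorem from two elementary lemmas, assuming continuity of
the targets at sectors of average workload in place of differentiability. The
output approaches the set of optimal configurations, uniformly in the initial
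state. If targets are recorded instead of positions, continuity is not required.
\item Under Lipschitz hypotheses like those of the error estimate
in~\cite{zf22}, a bound in which a geometric sum over the agents is replaced by
a factor linear in their number.
\item An example showing that the theorem is false for arbitrary tie-breaking
between service points, even with positive definite Hessians. Some hypothesis
absent from the printed statement is therefore necessary.
\end{enumerate}

The tools are classical. The quadratic Lyapunov function is that
of~\cite{zf22}, and convex Lyapunov functions are standard in consensus theory.
The cumulative workload coordinate and the telescoping estimate along a path
appear in the work of Leonard and Olshevsky on line coverage~\cite{lo13}.
Lemma~\ref{lem:value} is a case of Berge's maximum theorem~\cite{berge}, and the
final comparison is the usual argument for convergence of
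minimizers~\cite{dm93}. Everything we use from these sources is proved below.

Section~\ref{sec:prob} sets up the model, and Section~\ref{sec:main} proves the
theorem and two corollaries. Section~\ref{sec:case} treats the quadratic cost and
gives the counterexample. Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}

Let $0<r_{in}<r_{out}$ be continuous $2\pi$-periodic functions. In polar
coordinates put $\Omega=\{(r,\theta):r_{in}(\theta)\le r\le r_{out}(\theta)\}$,
and let $D$ be the convex hull of $\Omega$. The density $\rho$ is a Borel
function on $\Omega$ lying between two positive constants. The cost $f(p,q)$ of
serving $q\in\Omega$ from $p\in D$ is bounded, continuous in $p$ and Borel in
$q$. For $N\ge2$ agents, define
\[
\omega(\theta)=\int_{r_{in}(\theta)}^{r_{out}(\theta)}\rho(r,\theta)\,r\,dr,
\qquad M(\theta)=\int_0^\theta\omega,\qquad \bar m=\frac{M(2\pi)}{N}.
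\]
There are constants with $0<\underline\omega\le\omega\le\bar\omega$, so $M$ is
an increasing bi-Lipschitz bijection of $\mathbb R$.

For $0<b-a<2\pi$, the \emph{cell} $E(a,b)$ is the closed part of $\Omega$ with
$a\le\theta\le b$. It is \emph{balanced} if its workload $M(b)-M(a)$ equals
$\bar m$. The cost of serving it from $p$ is
\[
c(a,b,p)=\int_{E(a,b)}f(p,q)\rho(q)\,dq ,
\]
which is continuous in $(a,b,p)$ by dominated convergence.

A \emph{partition} is given by bar angles
$\varphi_1<\dots<\varphi_N<\varphi_1+2\pi$, extended by
$\varphi_{i+N}=\varphi_i+2\pi$. Partitions that differ by a common multiple of
$2\pi$ are identified. Agent $i$ has position $p_i\in D$, cell
$E(\varphi_i,\varphi_{i+1})$ and workload $m_i=M(\varphi_{i+1})-M(\varphi_i)$.
The problem of~\cite{zf22}, with its constraints written out, is
\begin{equation}\label{eq:prob}
\min\ J(\varphi,\mathbf p)=\sum_{i=1}^N c(\varphi_i,\varphi_{i+1},p_i)
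\quad\text{subject to}\quad m_i=\bar m,\ \ p_i\in E(\varphi_i,\varphi_{i+1}).
\end{equation}
Its optimal value is denoted by $J^*$.

A \emph{minimizer} of the cell $E(a,b)$ is a point of the cell at which
$c(a,b,\cdot)$ is least. Let $P(a,b)$ be a Borel rule that selects one minimizer
of each cell. With fixed gains $\kappa_\varphi,\kappa_p>0$, bars and agents move
by
\begin{align}
\dot\varphi_i&=\kappa_\varphi(m_i-m_{i-1}),\label{eq:bar}\\
\dot p_i&=-\kappa_p(p_i-p_i^*),\qquad p_i^*=P(\varphi_i,\varphi_{i+1}).
\label{eq:agent}
\end{align}
We call $p_i^*$ the \emph{target}. In~\cite{zf22} it is selected among the
stationary points and the boundary points of the cell, which gives the same
minimizers when $f$ is continuously differentiable in $p$. Agents may cross the
hole under~\eqref{eq:agent}, but they stay in the convex set $D$.

\begin{assum}\label{ass}
The rule $P$ is continuous at every balanced cell.
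\end{assum}

The proofs of Theorems~3.1 and~3.2 in~\cite{zf22} take the target to be a
continuously differentiable function of the bar angles, which implies
Assumption~\ref{ass}.

\section{Main Results}\label{sec:main}

We begin with one lemma on the bars and one on the cells, then state the
algorithm and prove the theorem. Put
\[
\psi_i(s)=M^{-1}\bigl(M(s)+(i-1)\bar m\bigr).
\]
Then $\psi(s)$ depends continuously on $s$, and it is the only partition with
equal workloads and first bar at $s$.

\begin{lemma}\label{lem:bars}
Start from any partition. Let at most one bar be pinned, and let the others
follow~\eqref{eq:bar}. Then the bars never collide, and the deviations
$y_i=m_i-\bar m$ satisfy
\begin{equation}\label{eq:decay}
\|y(t)\|\le N\bar m\,e^{-\gamma t},\qquad
\gamma=\kappa_\varphi\underline\omega/N^2 .
\end{equation}
If bar $1$ is pinned at $\alpha$, then for every $i$,
\begin{equation}\label{eq:angles}
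|\varphi_i(t)-\psi_i(\alpha)|\le N^{3/2}\,\frac{\bar m}{\underline\omega}\,
e^{-\gamma t}.
\end{equation}
\end{lemma}

\begin{proof}
The vector field is globally Lipschitz on $\mathbb R^N$, so the solution exists
for all time. Set $w_i=\kappa_\varphi\omega(\varphi_i)$ for a free bar and
$w_i=0$ for a pinned one. For almost every $t$,
\[
\dot m_i=w_{i+1}(m_{i+1}-m_i)-w_i(m_i-m_{i-1}).
\]
For any convex $C^1$ function $H$, summation by parts around the ring gives
\begin{equation}\label{eq:diss}
\frac{d}{dt}\sum_{i=1}^N H(m_i)
=-\sum_{i=1}^N w_i(m_i-m_{i-1})\bigl(H'(m_i)-H'(m_{i-1})\bigr)\le0 .
\end{equation}
First take $H(x)=\min(x-\mu,0)^2$ with $\mu=\min_i m_i(0)>0$. The sum starts at
zero and so remains zero. Hence $m_i\ge\mu$ at all times, and no bars collide.

Next take $H(x)=(x-\bar m)^2$. Let $\ell$ be the pinned index, or any index if
no bar is pinned. The pairs $(i-1,i)$ with $i\ne\ell$ form a path through all
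$N$ indices. Since $\sum_i y_i=0$,
\[
|y_j|\le\max_i y_i-\min_i y_i\le\sum_{i\ne\ell}|y_i-y_{i-1}|,
\qquad\text{so}\qquad
\|y\|^2\le N^2\sum_{i\ne\ell}(y_i-y_{i-1})^2
\]
by the Cauchy--Schwarz inequality. Thus~\eqref{eq:diss} yields
$\frac{d}{dt}\|y\|^2\le-2\gamma\|y\|^2$. As
$\|y(0)\|^2\le\sum_i m_i(0)^2\le(N\bar m)^2$, we obtain~\eqref{eq:decay}.
Finally, \eqref{eq:angles} follows from
$M(\varphi_i)-M(\psi_i(\alpha))=y_1+\dots+y_{i-1}$ for $1\le i\le N$.
\end{proof}

\begin{lemma}\label{lem:value}
The function $v(a,b)=\min_{p\in E(a,b)}c(a,b,p)$ is continuous. If
$(a_n,b_n)\to(a,b)$, every limit point of $P(a_n,b_n)$ is a minimizer of
$E(a,b)$. In particular, Assumption~\ref{ass} holds if each balanced cell has
only one minimizer.
\end{lemma}

\begin{proof}
For $u\in[0,1]^2$, let $Q(a,b,u)$ be the point with $\theta=a+u_1(b-a)$ and
$r=(1-u_2)r_{in}(\theta)+u_2r_{out}(\theta)$. The map $Q$ is continuous and
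sends the square onto $E(a,b)$. So $v$ is the minimum of the continuous function
$c(a,b,Q(a,b,u))$ over a fixed compact set, and is therefore continuous. Write
$P(a_n,b_n)=Q(a_n,b_n,u_n)$. Along any subsequence with $u_n\to u$, these points
tend to $Q(a,b,u)\in E(a,b)$, whose cost is $\lim v(a_n,b_n)=v(a,b)$.
\end{proof}

\begin{prop}\label{prop:F}
Problem~\eqref{eq:prob} has a solution, and $J^*=\min_s F(s)$, where
\[
F(s)=\sum_{i=1}^N v\bigl(\psi_i(s),\psi_{i+1}(s)\bigr).
\]
\end{prop}

\begin{proof}
The feasible partitions are the $\psi(s)$, and the least cost on $\psi(s)$ is
$F(s)$. The function $F$ is continuous and $2\pi$-periodic, so it attains its
minimum.
\end{proof}

Algorithm~\ref{alg} is the circular search of~\cite{zf22}, with $K$ rounds of
length $T$. We make two conventions explicit. The costs passed around the ring
carry their owners' indices, so equal values are not merged and every agent
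knows all of them after $N-1$ exchanges. Ties between rounds go to the earliest
round.

\begin{algorithm}[ht]
\caption{Circular search}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Move the bar nearest to $\alpha_k=2\pi(k-1)/K$ (least index in a tie)
to $\alpha_k$, and pin it for this round.
\State For time $T$, run \eqref{eq:bar} for the other bars and
\eqref{eq:agent} for all agents.
\State Agent $i$ records $\varphi_i$, $p_i$ and $c(\varphi_i,\varphi_{i+1},p_i)$.
\State Pass the recorded costs around the ring, and let $J^k$ be their sum.
\EndFor
\State Output the configuration recorded in the round with least $J^k$.
\end{algorithmic}
\end{algorithm}

The nearest bar meets no other bar on its way to $\alpha_k$, and
Lemma~\ref{lem:bars} excludes collisions afterwards. By induction, every round
starts from a partition, so the lemma applies to every round. The pinned bar
also remains the only nearest one throughout its round.

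\begin{theorem}\label{thm}
Suppose that either
\begin{enumerate}
\item[(a)] Assumption~\ref{ass} holds, or
\item[(b)] $P$ is arbitrary, and each agent records its target $p_i^*$ and the
cost at $p_i^*$ in place of its position and the cost there.
\end{enumerate}
Then for every $\epsilon>0$ there are $K_\epsilon$ and $T_\epsilon$ with the
following property. For all $K\ge K_\epsilon$, all $T\ge T_\epsilon$ and every
initial state, the output $(\varphi,\mathbf p)$ of Algorithm~\ref{alg} lies
within distance $\epsilon$ of an optimal solution of~\eqref{eq:prob}, and
$|J(\varphi,\mathbf p)-J^*|\le\epsilon$.
\end{theorem}

\begin{proof}
Consider any sequence of runs with $K_n,T_n\to\infty$ and arbitrary initial
states. Since $J$ is continuous, it suffices to find a subsequence of outputs
that converges to an optimal solution.

\emph{Claim. Choose one round from each run. Along a subsequence, the pinning
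angles converge to some $s$, and the recorded configurations converge to a
feasible configuration of cost $F(s)$.}

Pass to a subsequence in which the angles converge to $s$ and the same bar is
pinned. A cyclic relabelling changes neither cost nor feasibility, so we may
call it bar $1$. By~\eqref{eq:angles}, $\varphi(t)\to\psi(s)$ uniformly for
$t\in[T_n/2,T_n]$, where $t$ is the time within the round. In case~(a), the
targets $p_i^*(t)$ therefore tend to $z_i=P(\psi_i(s),\psi_{i+1}(s))$ uniformly
on these intervals. Integrating~\eqref{eq:agent} from $T_n/2$ to $T_n$ gives
\begin{equation}\label{eq:track}
\|p_i(T_n)-z_i\|\le e^{-\kappa_pT_n/2}\operatorname{diam}D
+\sup_{T_n/2\le t\le T_n}\|p_i^*(t)-z_i\|\longrightarrow0 .
\end{equation}
In case~(b), Lemma~\ref{lem:value} shows that along a further subsequence the
recorded targets converge to minimizers $z_i$ of the cells of $\psi(s)$. In both
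cases the limit $(\psi(s),\mathbf z)$ is feasible and costs $F(s)$, which proves
the claim.

Now let $s^*\in[0,2\pi)$ minimize $F$. Apply the claim first to the rounds whose
angles are nearest to $s^*$. These angles tend to $s^*$, so along a subsequence
the costs of these rounds tend to $F(s^*)=J^*$. Within that subsequence, apply
the claim to the winning rounds. A winning round costs no more than any other
round of its run, so the outputs converge to a feasible configuration of cost at
most $J^*$. This configuration is optimal.
\end{proof}

\begin{remark}
Case~(a) is Theorem~3.2 of~\cite{zf22}, under a weaker hypothesis than its proof
uses. The cost need not be differentiable, and minimizers may be degenerate or
lie on the boundary of a cell. Case~(b) changes only what is stored. After the
search, the agents can move to the stored points.
\end{remark}

The quantitative estimate in~\cite{zf22} uses bounds on the derivatives of the
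cost and of the targets. The corresponding Lipschitz bounds give the following.
Let $\bar\omega_f$ be the supremum of
$\int_{r_{in}(\theta)}^{r_{out}(\theta)}|f(p,(r,\theta))|\rho(r,\theta)r\,dr$
over $p\in D$ and $\theta$.

\begin{coro}\label{cor:rate}
Let Assumption~\ref{ass} hold, let $f$ be $L$-Lipschitz in $p$, and let
$a\mapsto P(a,\psi_2(a))$ be $\Lambda$-Lipschitz. For every $K$ and every
$\epsilon>0$, all sufficiently large $T$ give, for every initial state,
\[
|J(\varphi,\mathbf p)-J^*|\le\frac{\pi N}{K}\,
\frac{\bar\omega}{\underline\omega}\,
\bigl(2\bar\omega_f+\bar mL\Lambda\bigr)+\epsilon .
\]
\end{coro}

\begin{proof}
The claim in the proof of Theorem~\ref{thm} uses only $T_n\to\infty$. For fixed
$K$ it shows that $J^k\to F(\alpha_k)$ as $T\to\infty$, uniformly in the initial
state. So the output cost tends to $\min_kF(\alpha_k)\ge J^*$. When $s$ changes
to $s'$, each $\psi_i$ moves by at most
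$\delta=(\bar\omega/\underline\omega)|s-s'|$. The cost of a cell changes by at
most $2\bar\omega_f\delta$ through its two bars, and by at most
$\bar mL\Lambda\delta$ through its target. Sum over the cells, and choose
$\alpha_k$ within $\pi/K$ of $s^*$ modulo $2\pi$.
\end{proof}

The factor $N\bar\omega/\underline\omega$ takes the place of
$\sum_{i=1}^N(\bar\omega/\underline\omega)^{i-1}$ in~\cite{zf22}. We also
recover the three conclusions of Theorem~3.1 of that paper, on the system with
no pinned bar, under the hypotheses used in its proof.

\begin{coro}\label{cor:free}
If all bars follow~\eqref{eq:bar}, the workloads tend to $\bar m$ exponentially
and the bars converge to a partition $\psi(s)$. Under Assumption~\ref{ass}, both
$p_i^*(t)$ and $p_i(t)$ tend to $z_i=P(\psi_i(s),\psi_{i+1}(s))$. Suppose in
addition that $\rho$ is continuous, that $f$ and its first two derivatives in
$p$ are continuous on $\mathbb R^2\times\Omega$, and that the targets are
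stationary points of the cell cost. Then $\nabla_{p_i}J\to0$, and
$\dot p_i^*\to0$ if the Hessian of the limiting cell cost is nonsingular at
$z_i$.
\end{coro}

\begin{proof}
By~\eqref{eq:decay}, $\dot\varphi$ decays exponentially, so $\varphi$ converges
to a partition with equal workloads. Assumption~\ref{ass} and~\eqref{eq:track}
give the limits of $p_i^*$ and $p_i$. Under the additional hypotheses,
$\nabla_pc$ is $C^1$ in $(a,b,p)$ and vanishes at the limit, whence
$\nabla_{p_i}J\to0$. If the Hessian is nonsingular there, the implicit function
theorem makes $p_i^*$ a $C^1$ function of $(\varphi_i,\varphi_{i+1})$ for large
$t$. Hence $\dot p_i^*\to0$.
\end{proof}

\section{Case Studies}\label{sec:case}

This section examines Assumption~\ref{ass} in two cases. Neither is needed for
the proof of Theorem~\ref{thm}.

The first is the location problem $f(p,q)=\|p-q\|^2$. For a cell with workload
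$m$ and centroid $\bar q$, the cost is $m\|p-\bar q\|^2$ plus a term independent
of $p$. The minimizers are thus the points of the cell nearest to $\bar q$. By
Lemma~\ref{lem:value}, Theorem~\ref{thm}(a) applies whenever each balanced cell
has only one such point, for example when each contains its centroid.

The second case shows that the assumption cannot be omitted, and that a rank
condition on the Hessian does not replace it.

\begin{prop}\label{prop:counter}
There are an instance whose cost is a nondecreasing $C^2$ function of
$\|p-q\|$, a Borel rule $P$, an initial state and a constant $\delta>0$ with the
following property. For each $K\ge6$ and all sufficiently large $T$, every
target used by Algorithm~\ref{alg} is an interior minimizer with positive
definite Hessian, and yet the output costs at least $J^*+\delta$.
\end{prop}

\begin{proof}
Take $N=2$ and $\Omega=\{1\le\|q\|\le3\}$. Let
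$g(x)=\max(1-100\|x\|^2,0)^3$ and $z_j=2(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ for
$0\le j\le7$, and put
\[
f(p,q)=1-g(p-q),\qquad \rho(q)=1+\sum_{j}g(q-z_j),\qquad
B(p)=\int_{\mathbb R^2}g(p-q)\rho(q)\,dq .
\]
The support of $g(p-\cdot)$ meets at most one bump of $\rho$. By the
Cauchy--Schwarz inequality, $B$ attains its maximum $B^*=\int g+\int g^2$
exactly at the points $z_j$. Its Hessian there is $-\int\nabla g\,\nabla g^T$,
which is negative definite.

A cell of workload $m$ has $c(a,b,p)\ge m-B(p)$, with equality exactly when it
contains the disc of radius $1/10$ about $p$. A cell of angular width at least
$2$ contains the discs about two consecutive points $z_j$. Its minimizers are
therefore the $z_j$ whose discs it contains. They are interior, have positive
definite Hessians, and include indices of both parities. By central symmetry the
balanced cells are those of width $\pi$, so $J^*=2\bar m-2B^*$.

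On a cell of width at least $2$ with $m\ne\bar m$, let $P$ select the minimizer
$z_j$ of least index with
\[
j\equiv\bigl\lfloor\ln|m-\bar m|\bigr\rfloor\pmod 2 .
\]
Use any Borel rule on the other cells. Start the bars at $0$ and $3$, and both
agents at $z_0$.

While bar $1$ is pinned, the deviations satisfy $y_2=-y_1$ and
$\dot y_1=-2\kappa_\varphi\omega(\varphi_2)y_1$. So the width of the first cell
moves monotonically towards $\pi$. For $K\ge6$ and large $T$, induction shows
that every round pins bar $1$ and starts with this width in $[2,\pi)$: it is $3$
in the first round and close to $\pi-2\pi/K$ in later ones. Hence all targets
are of the kind just described, and $y_1\ne0$. Moreover, $\ln|y_1|$ decreases at
a rate between $2\kappa_\varphi\underline\omega$ and
$2\kappa_\varphi\bar\omega$. The parity of each target thus alternates at
intervals of length between $\tau_1=1/(2\kappa_\varphi\bar\omega)$ and
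$\tau_2=1/(2\kappa_\varphi\underline\omega)$.

Fix $j$ and let $d(p)=\langle z_j-p,z_j/2\rangle$. This affine function is
nonnegative on the octagon spanned by the eight points, which the agents never
leave, and it exceeds $1/2$ at every vertex other than $z_j$. During the last
$3\tau_2$ time units of a round, each target differs from $z_j$ for a time at
least $\tau_1$. Integrating~\eqref{eq:agent} gives
\[
\|p_i(T)-z_j\|\ge d(p_i(T))\ge
\eta:=\tfrac12\kappa_p\tau_1e^{-3\kappa_p\tau_2}.
\]
By compactness there is $\delta>0$ such that $B\le B^*-\delta$ at all points of
$D$ at distance at least $\eta$ from every $z_j$. Every round therefore has
$J^k\ge2\bar m-2(B^*-\delta)>J^*+\delta$.
\end{proof}

\section{Conclusions}\label{sec:con}

When the targets vary continuously at balanced cells, the circular search of
Zhai and Fan approximates the best sector configuration with equal workloads to
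any tolerance. The proof needs only a uniform decay estimate for the bars and
continuity of the optimal cell cost. Without a condition on the targets, an
agent can be held between competing service points and the search can fail.
Recording targets instead of positions removes this obstacle for every selection
rule. A natural next step is to examine whether the argument extends to the
partitions used for regions that are not star-shaped.

\end{document}
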